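\documentclass[letterpaper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{A Short Proof that Subgraph Counting\\ Improves Graph Neural Network Expressivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph Substructure Networks (GSNs) supply message passing with the counts of a small connected pattern. Bouritsas, Frasca, Zafeiriou and Bronstein showed that this goes strictly beyond the Weisfeiler-Leman (WL) test for every pattern other than a star and, if the counts are induced, for every pattern with at least three vertices. Their proof rests on two earlier theorems, which together need separate constructions for patterns with cycles, for trees and for induced counts, as well as the existence of regular graphs of large girth. We replace all of these by one elementary argument. A pattern of maximum degree $d$ is always an induced subgraph of some $d$-regular graph, but only a star can fit inside both $K_{d+1}$ and $K_{d,d}$. The resulting proof treats the two kinds of counting together, uses no external results, and gives explicit separating graphs of the smallest possible degree.
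\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) \cite{gilmer} compute the state of a vertex from the states of its neighbours. As a result, they cannot tell apart graphs on which the Weisfeiler-Leman test fails \cite{xu,morris}. A popular remedy is to tell each vertex or edge how many copies of a chosen pattern $H$ pass through it. This is the \emph{Graph Substructure Network} (GSN) of Bouritsas et al.\ \cite{gsn}, whose main theorem says that nearly every choice of $H$ yields a strict gain in expressivity.

The substance of that theorem is the existence, for each such $H$, of two graphs that look the same to WL but differ in their number of copies of $H$. In \cite{gsn} this is quoted from Arvind et al.\ \cite{arvind} for subgraphs and from Chen et al.\ \cite{chen} for induced subgraphs. Following these references leads to three different constructions, one of which relies on a theorem about random regular graphs. Later work handles the two kinds of counting uniformly, but by way of the theory of homomorphism indistinguishability \cite{neuen,lanzinger}. This leaves two questions: (a) Is there a \emph{single} explicit construction for all patterns and both kinds of counting? (b) Can it be verified from the \emph{definitions alone}?

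In this work we answer both positively. The idea is to use regular graphs whose degree is \emph{exactly the maximum degree $d$ of the pattern}. This degree is large enough for some regular graph to contain $H$. It is also so small that $H$ fits in the clique $K_{d+1}$ only if one of its vertices is adjacent to all the others. In that case $H$ is a star, or else it has a triangle and does not fit in $K_{d,d}$. The only limitation of WL that we need is that it confuses regular graphs of equal degree and order.

\section{Preliminaries}

Graphs $G=(\mathcal{V}_G,\mathcal{E}_G)$ are finite, simple and undirected, and $\mathcal{N}(v)$ is the neighbourhood of $v$. A graph is \emph{$d$-regular} if all its degrees equal $d$. Two examples are the complete graph $K_{d+1}$ and the complete bipartite graph $K_{d,d}$. A \emph{star} is a graph $K_{1,s}$ with $s\geq 0$, so single vertices and single edges are stars.

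\subsection{Patterns \& occurrences}

As in \cite[Section 3.1]{gsn}, a \emph{pattern} is a connected graph $H$. Under \emph{subgraph matching}, an \emph{occurrence} of $H$ in $G$ is a subgraph of $G$ isomorphic to $H$. Under \emph{induced matching}, this subgraph must also contain every edge of $G$ between its vertices.

\subsection{The Weisfeiler-Leman test}

The WL (or 1-WL) test starts from vertex labels $c^0_v$ in a countable set, all equal if the graph is unlabelled, and computes
\begin{equation}\label{eq:wl}
c^{t+1}_v=\mathrm{HASH}\big(c^t_v,\ \ms{c^t_u}_{u\in\mathcal{N}(v)}\big),
\end{equation}
where $\ms{\cdot}$ is a multiset and $\mathrm{HASH}$ is injective. Only countably many colours arise, so we take them to be integers. The test \emph{distinguishes} two graphs if their multisets of colours differ in some round.

\section{Graph Substructure Networks}

We first recall the model of \cite{gsn}, and then prove its expressivity theorem.

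\subsection{Structural features and message passing}

Fix a pattern $H$ and a type of matching. The vector $\mathbf{x}^V_v$ has one entry for each vertex orbit of the automorphism group of $H$. This entry counts the occurrences in which $v$ corresponds to a vertex of that orbit. The vector $\mathbf{x}^E_{u,v}$ is defined in the same way from the edge orbits. In particular, \emph{the feature of a vertex or edge is nonzero exactly when that vertex or edge lies in an occurrence of $H$}. For a collection of patterns, the features are concatenated.

Given input features $\mathbf{h}^0_v$ and $\mathbf{e}_{u,v}$, a GSN layer computes
\begin{equation}\label{eq:gsn}
\mathbf{h}^{t+1}_v=\mathrm{UP}^{t+1}\Big(\mathbf{h}^t_v,\ M^{t+1}\big(\ms{(\mathbf{h}^t_v,\mathbf{h}^t_u,\mathbf{x}_{u,v},\mathbf{e}_{u,v})}_{u\in\mathcal{N}(v)}\big)\Big),
\end{equation}
where $\mathbf{x}_{u,v}=(\mathbf{x}^V_v,\mathbf{x}^V_u)$ in the variant \textbf{GSN-v} and $\mathbf{x}_{u,v}=\mathbf{x}^E_{u,v}$ in the variant \textbf{GSN-e}. The functions $\mathrm{UP}^{t+1}$ and $M^{t+1}$ are arbitrary. After finitely many layers, a readout function is applied to the multiset of states. An MPNN is a network of the same form without the argument $\mathbf{x}_{u,v}$.

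One model is \emph{at least as powerful} as another if it can distinguish every pair of graphs that the other can. It is \emph{strictly more powerful} if it can also distinguish a pair that the other cannot.

\subsection{Why are GSNs more powerful than WL?}

\begin{theorem}[{\cite[Theorem 3.1]{gsn}}]\label{thm:main}
Let $H$ be a connected graph, and suppose that either
\begin{itemize}
\item $H$ is not a star and subgraph matching is used, or
\item $H$ has at least three vertices and induced matching is used.
\end{itemize}
Then GSN-v and GSN-e, with any collection of patterns that includes $H$, are strictly more powerful than MPNNs and the 1-WL test.
\end{theorem}

\begin{proof}
A GSN may ignore any of its structural features. Hence GSNs include all MPNNs, and we may assume that $H$ is the only pattern. The rule \eqref{eq:wl} is itself an MPNN layer: let $M$ encode the multiset of neighbouring colours and let $\mathrm{UP}$ apply $\mathrm{HASH}$. So GSNs are at least as powerful as both models, and it remains to find a pair of graphs that only a GSN distinguishes. Let $H$ have $k$ vertices and maximum degree $d$.

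\runin{A $d$-regular graph without $H$.}
Suppose that $H$ occurs in both $K_{d+1}$ and $K_{d,d}$. The first occurrence gives $k\leq d+1$, so a vertex of degree $d$ in $H$ is adjacent to all the others. The second shows that $H$ has no triangle, so it has no further edges. Thus $H$ is a star. Under induced matching the first occurrence also makes $H$ complete, and a complete star has at most two vertices. Either way the hypothesis is contradicted.

Choose $B\in\{K_{d+1},K_{d,d}\}$ in which $H$ does not occur, and let $b>d$ be its number of vertices. Let $G_0$ consist of $2k$ disjoint copies of $B$. Since $H$ is connected, it does not occur in $G_0$.

\runin{A $d$-regular graph with $H$.}
Take $2b$ disjoint copies $H_i,H'_i$ of $H$, where $i\in\mathbb{Z}/b\mathbb{Z}$, and write $v_i,v'_i$ for the copies of a vertex $v$. Form $G_1$ by adding the edges
\[
v_i\,v'_{i+j}\qquad\text{for all } v\in\mathcal{V}_H,\quad i\in\mathbb{Z}/b\mathbb{Z},\quad 1\leq j\leq d-\deg_H(v).
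\]
As $b>d$, each copy of $v$ gains exactly $d-\deg_H(v)$ neighbours, so $G_1$ is $d$-regular. No edge is added inside a copy of $H$, so each copy is an occurrence under both types of matching.

\runin{Only the GSN separates them.}
Both graphs are $d$-regular and have $2kb$ vertices. Give them the same constant input features. If all vertices of the two graphs share one state, then each receives the same $d$ messages, so they again share one state in the next round. By induction, neither WL nor any MPNN distinguishes $G_0$ from $G_1$. On the other hand, the one-layer GSN with output
\begin{equation}\label{eq:sep}
\sum_{v\in\mathcal{V}_G}\ \sum_{u\in\mathcal{N}(v)}\|\mathbf{x}_{u,v}\|_1
\end{equation}
returns zero on $G_0$, which has no occurrence of $H$, and a positive number on $G_1$, where some edge lies in an occurrence.
\end{proof}

\runin{Examples.}
If $H$ is the path with three edges, then $B=K_3$, and the proof compares three $8$-cycles with eight triangles. If $H$ is a triangle, then $B=K_{2,2}$, and it compares eight triangles with six $4$-cycles.

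\runin{Sparse graphs and binary features.}
The separating graphs have $2kb\leq 4kd$ vertices. Their degree $d$ is the least possible, since $H$ cannot occur in a graph of smaller maximum degree. Moreover, the proof uses only whether a feature vanishes. It therefore also gives the following.

\begin{corollary}
Let $H$ be as in Theorem~\ref{thm:main}, with $k$ vertices and maximum degree $d$. The strict gain in power is attained by a single layer on unlabelled $d$-regular graphs with at most $4kd$ vertices, even if every nonzero count is replaced by $1$.
\end{corollary}

\subsection{Are the exceptions needed?}

For completeness we record the converse, which reflects the known fact that stars can be counted from degrees \cite{arvind,chen}. It plays no part in the proof above (see Appendix~\ref{app:stars} for its proof).

\begin{proposition}\label{prop:stars}
Suppose that the only pattern is a star under subgraph matching, or a single vertex or edge under induced matching. Then every function computed by a GSN is computed by an MPNN.
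\end{proposition}

\section{Related Work}

\subsection{Substructure counting and the WL test}

\noindent\textbf{Subgraphs.}
The closest work is that of Arvind, Fuhlbr\"uck, K\"obler and Verbitsky \cite{arvind}, who determine all graphs, connected or not, whose number or presence is WL-invariant. The part needed for Theorem~\ref{thm:main} is Lemmas 2.5--2.7 of their arXiv version. For a pattern with a cycle, they compare copies of $K_k$ with copies of a $(k-1)$-regular graph of large girth, whose existence they quote from the theory of random regular graphs. For a tree other than a star, they identify two vertices at distance three, form two double covers of the result, and show that covering maps preserve WL colours.

Two devices that we use appear there: comparing regular graphs after matching their orders by disjoint copies, and excluding a connected pattern by making the components too small. What differs is the choice of degree. At degree $k-1$ the clique always contains the pattern. At degree $d$ it excludes every pattern without a dominating vertex, so we need only avoid triangles. This removes both the large-girth graphs and the covering argument.

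\runin{Induced subgraphs.}
Chen, Chen, Villar and Bruna \cite{chen} give a separate construction for connected induced patterns with at least three vertices. They also allow attributed patterns, and reach MPNNs by analysing the 2-WL colouring of vertex pairs. In our proof the induced case costs one extra sentence.

\runin{Higher-order tests.}
Neuen \cite{neuen} characterises the subgraph counts determined by each level of the WL hierarchy. Lanzinger and Barcel\'o \cite{lanzinger} extend this to labelled graph motif parameters, which include induced counts. These results are far more general than Theorem~\ref{thm:main}. Their proofs use expansions into homomorphism counts, Cai--F\"urer--Immerman graphs and game characterisations of treewidth. The equivalence of MPNNs and 1-WL is due to \cite{xu,morris}, and the failure of both on regular graphs is folklore.

\subsection{Regular supergraphs}

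That every graph of maximum degree $d$ is an induced subgraph of a $d$-regular graph is a classical theorem of K\"onig \cite{konig}, and Erd\H{o}s and Kelly \cite{erdos} found the least order of such a supergraph. Our graph $G_1$ is a version of the standard construction, which joins corresponding vertices in several copies of the given graph; see Vandell, Walsh and Weakley \cite{vandell} for a more economical one. We claim no novelty for this step. Our contribution is to pair it with the choice between $K_{d+1}$ and $K_{d,d}$, a combination that, to our knowledge, has not been used for this problem.

\section{Conclusion}

We have given a self-contained proof of the expressivity theorem for Graph Substructure Networks, covering both network variants and both types of matching with one construction. The proof also explains the exceptions in the statement. Among patterns of maximum degree $d\geq 1$, the star is the only common subgraph of $K_{d+1}$ and $K_{d,d}$, and it is a common induced subgraph only when it is a single edge.

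\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:stars}}\label{app:stars}

\begin{proof}
For a single vertex or edge the two types of matching agree, and each count is either constant or equal to $\deg v$. For $K_{1,s}$ with $s\geq2$, the numbers of occurrences having $v$ as the centre and as a leaf are, respectively,
\[
\binom{\deg v}{s}\qquad\text{and}\qquad\sum_{u\in\mathcal{N}(v)}\binom{\deg u-1}{s-1}.
\]
An edge $uv$ lies in $\binom{\deg u-1}{s-1}$ occurrences centred at $u$ and in $\binom{\deg v-1}{s-1}$ centred at $v$. In all cases, two MPNN layers can therefore append $\deg v$ and $\mathbf{x}^V_v$ to the state of $v$, and $\mathbf{x}_{u,v}$ is a function of these entries at $u$ and $v$. Later layers keep the entries and evaluate \eqref{eq:gsn}, and the readout discards them.
\end{proof}

\subsection{Sums and MLPs suffice}

Theorem~\ref{thm:main} also holds if aggregation is restricted to sums of ReLU multilayer perceptrons (MLPs), updates to MLPs, and the readout to a sum.

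\begin{proof}
The network \eqref{eq:sep} has this form, because it is linear in the nonnegative counts, and an MLP can ignore any of its inputs. So only the simulation of WL needs checking, for which we follow the idea of \cite{xu,morris}. Fix two graphs and a round in which WL distinguishes them. Finitely many colours arise up to that round; represent them by distinct standard basis vectors. A sum of these vectors determines the corresponding multiset of colours, both in aggregation and in the readout. The required message and update functions are prescribed on finite sets. Any function on a finite set of vectors is computed exactly by a ReLU MLP: project onto a line on which the points remain distinct, and interpolate piecewise linearly.
\end{proof}

\end{document}
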